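# Scale Mixtures of Log-Concave Distributions, Convexity of Their Contours, and Application to Hidden Truncation

Claude

*Autonomous unpublished manuscript*

## Abstract

The density contours of $SY$ are studied, where $Y$ is a log-concave random vector in $\mathbb R^p$ and $S>0$ is an independent scalar. When $\log S$ has a log-concave density, the star hull of every upper level set is proved to be convex. If, in addition, $Y$ has an interior mode at the origin, then all contours are convex. This extends convexity theorems of Ball and Langharst from power weights to all geometrically concave weights. For $p\ge2$, and under mild regularity, two characterizations are given: of the $Y$ that give convex contours for every such $S$, and of the $S$ that do so for every log-concave $Y$.

The results are applied to the hidden truncation hyperbolic distribution with index $\lambda$ and $p\geq 2$. With one hidden variable, its contours are convex for all values of the other parameters if and only if $\lambda\le p/2$ or $\lambda\ge p/2+0.6018\ldots$. With more hidden variables, the same question is settled outside an interval of length $1/2$.

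## 1 Introduction

In model-based clustering, each component of a finite mixture is read as one cluster (McNicholas, 2016). That reading is safest when the components have convex contours, and component families have been restricted for this purpose (Tortora et al., 2019). Many skewed, heavy-tailed components have the form
$$X=\mu+SY,\tag{1}$$
where a log-concave vector $Y$ supplies the skewness and an independent scalar $S>0$ supplies the tails. It is therefore natural to ask when (1) has convex contours.

Murray, Browne and McNicholas (2017) raise this question for their hidden truncation hyperbolic (HTH) distribution, which has dimension $p$, index $\lambda$ and $q$ hidden variables. They obtain convexity for $\lambda<-(p+q)/2$ and for $\lambda>(p+q+1)/2$. They leave the intervening range open and report finding no counterexample there. Their argument, like that of Azzalini and Regoli (2012) for skew-elliptical densities, marginalizes an $s$-concave density. Yu (2011) proves that generalized hyperbolic densities have convex contours, using closure of that family under conditioning. On the line, log-concavity of $\log S$ is the known condition for multiplication by $S$ to preserve unimodality (Cuculescu and Theodorescu, 1998).

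The question also belongs to convex geometry, because the density of $SY$ is a weighted integral of a log-concave function along rays. For the weight $t^r\,dt/t$ with $r>0$, convexity of the level sets is a theorem of Ball (1988). Langharst (2026) extends it to $r>-1$ for functions that peak at the origin, and thereby answers the question of Gardner and Zhang (1998) on radial mean bodies. These theorems rely on homogeneity, which no probability distribution for $S$ has.

Herein, homogeneity is dispensed with. After some background (Section 2), the convexity theorem is proved (Section 3). The roles of the centre and of the mixing distribution are then characterized (Section 4). The HTH distribution is treated in Section 5, where the exact range of $\lambda$ is found for $q=1$, and illustrations follow (Section 6).

## 2 Background

### 2.1 Scale Mixtures

A function $g$ is *log-concave* if $g=e^{-V}$ on a non-empty open convex set, with $V$ finite and convex, and $g=0$ elsewhere. Every log-concave density has such a version. Log-concave densities decay exponentially, and their marginals and convolutions are log-concave (Prékopa, 1973). A weight $\psi$ on $(0,\infty)$ is *geometrically concave* if $\sigma\mapsto\psi(e^\sigma)$ is log-concave.

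If $Y$ and $S$ have densities $g$ and $f_S$, then $SY$ has density
$$f(x)=\int_0^\infty g(tx)\,\psi(t)\,\frac{dt}{t},\tag{2}$$
where $\psi(t)=t^{p-1}f_S(1/t)$. This weight is geometrically concave exactly when $\log S$ has a log-concave density. We also use (2) for non-integrable $g$ and $\psi$, allowing $f=\infty$.

We say that $f$ has *convex contours*, or is *quasi-concave*, if every set $L_c=\{f>c\}$ is convex. This property survives pointwise limits. The *star hull* of a set $L$ is $\{\rho x: x\in L,\ 0\le\rho\le1\}$.

### 2.2 The HTH Distribution

Write $W\sim\mathrm{GIG}(\omega,\omega,\lambda)$ if $W>0$ has density proportional to $w^{\lambda-1}e^{-\omega(w+1/w)/2}$, where $\omega>0$ and $\lambda\in\mathbb R$. For $S=\sqrt W$,
$$\psi(t)\propto t^{p-2\lambda}\exp\{-\omega(t^2+t^{-2})/2\},\tag{3}$$
which is always geometrically concave.

The HTH distribution is (1) with this $S$ and $Y=\Lambda U+\Sigma^{1/2}Z$. Here $\Sigma$ is positive definite, $\Lambda$ is $p\times q$ with $1\le q\le p$, $U$ has independent half-normal entries, and $Z$ is an independent standard normal vector. The density of $Y$ is positive, Lipschitz and log-concave.

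A $d$-variate generalized hyperbolic density is log-concave if $\lambda\ge(d+1)/2$ (Yu, 2011, Corollary 2). The joint density of $(X,\sqrt WU)$ is proportional to such a density, with $d=p+q$, restricted to a convex set. As in Murray et al. (2017), the HTH density is therefore log-concave for $\lambda\ge(p+q+1)/2$.

### 2.3 Bessel Functions

Let $K_\nu$ be the modified Bessel function of the third kind, and put
$$h_\nu(R)=R^\nu K_\nu(R)=\frac12\int_0^\infty w^{\nu-1}e^{-w/2-R^2/(2w)}\,dw.\tag{4}$$
We use the standard identities
$$h_\nu'=-Rh_{\nu-1},\qquad h_\nu=R^{2\nu}h_{-\nu},\qquad R^2h_{\nu-2}=h_\nu+2(1-\nu)h_{\nu-1}.\tag{5}$$
As $R\downarrow0$, we have $h_\nu(R)\to2^{\nu-1}\Gamma(\nu)$ for $\nu>0$, and $h_0(R)\sim-\log R$.

## 3 Convexity of Scale Mixtures

### 3.1 Overview

**Theorem 1.** *Let $g$ be log-concave on $\mathbb R^p$, let $\psi$ be geometrically concave, and define $f$ by (2).*

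1. *The star hull of every $L_c$ is convex.*
2. *Every $L_c$ that contains the origin is convex.*
3. *If $g(0)=\max g$, then $f$ has convex contours.*

As in Brascamp and Lieb (1976) and Langharst (2026), the proof works with second derivatives. The main step shows that a contour bends the right way wherever it faces away from the origin.

### 3.2 A Local Inequality

Call $(g,\psi)$ *regular* if $V=-\log g$ and $\sigma\mapsto-\log\psi(e^\sigma)$ are finite and smooth, with Hessians lying between two positive multiples of the identity. Then $\psi$ decays faster than any power of $t$ at $0$ and at $\infty$. This justifies the differentiations and integrations by parts below.

**Lemma 1.** *Let $(g,\psi)$ be regular and let $x,v\ne0$. If $x^\top\nabla f(x)\le0$ and $\partial_vf(x)=0$, then $\partial_v^2f(x)<0$.*

*Proof.* Put $A(t)=V(tx)$, $B(t)=(\partial_vV)(tx)$ and $C(t)=(\partial_v^2V)(tx)$. Positive definiteness of $\nabla^2V$ gives $C>0$ and $C\ge B'^2/A''$. Let $\mathrm E$ denote expectation in $t$ under the density $\pi\propto\psi e^{-A}$. The hypotheses read
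$$\mathrm E(A')\ge0,\qquad \mathrm E(B)=0,$$
and the claim is that $\mathrm E(tB^2)<\mathrm E(tC)$.

The function $\kappa=1+t\psi'/\psi$ is strictly decreasing, and $(t\pi)'=(\kappa-tA')\pi$. Because $A'$ is strictly increasing,
$$\bar\kappa:=\mathrm E(\kappa)=\mathrm E(tA')>\mathrm E(t)\,\mathrm E(A')\ge0.$$
Define
$$d\nu=t\pi\,dt,\qquad G=A'-\bar\kappa/t,\qquad \eta(t)=-\int_0^tG\,d\nu .$$
Then $G'>A''>0$ and $\int G\,d\nu=0$, so $\eta>0$. Moreover,
$$t\pi(t)-\eta(t)=\int_0^t(\kappa-\bar\kappa)\pi>0.\tag{6}$$

Consider the symmetric bilinear form
$$Q(\alpha,\beta)=\int\frac{\alpha'\beta'}{A''}\,\eta\,dt-\int\alpha\beta\,d\nu .$$
Let $\|\nu\|$ be the mass of $\nu$. If $\int\alpha\,d\nu=0$, the Cauchy–Schwarz inequality and Fubini's theorem give
$$\begin{aligned}\int\alpha^2d\nu&=\frac1{\|\nu\|}\iint_{s<t}\{\alpha(t)-\alpha(s)\}^2\,d\nu(s)\,d\nu(t)\\&\le\frac1{\|\nu\|}\iint_{s<t}\{G(t)-G(s)\}\left(\int_s^t\frac{\alpha'^2}{G'}\right)d\nu(s)\,d\nu(t)=\int\frac{\alpha'^2}{G'}\,\eta\,dt .\end{aligned}$$
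This is a variance bound of the type given by Cacoullos and Papathanasiou (1985). It shows that $Q(\alpha,\alpha)\ge0$ for such $\alpha$.

Integration by parts gives
$$Q(A',\beta)=\int(G-A')\beta\,d\nu=-\bar\kappa\,\mathrm E(\beta),$$
so $Q(A',B)=0$ and $Q(A',A')\le0$. Because $\int A'd\nu=\bar\kappa>0$, there is a constant $a$ with $\int(B-aA')\,d\nu=0$. Hence
$$0\le Q(B-aA',B-aA')=Q(B,B)+a^2Q(A',A')\le Q(B,B).$$
With (6), this yields $\mathrm E(tB^2)\le\int C\eta\,dt<\mathrm E(tC)$. ∎

### 3.3 Proof of Theorem 1

Put $f^*(x)=\sup_{\rho\ge1}f(\rho x)$ for $x\neq0$, and $f^*(0)=\sup f$. The star hull of $L_c$ is $\{f^*>c\}$. It suffices to prove:

- (a) $f^*$ is quasi-concave;
- (b) $\rho\mapsto f(\rho x)$ is quasi-concave on $[0,\infty)$ for every $x$.

Indeed, (a) is part 1. By (b), a set $L_c$ that contains the origin equals its star hull, which gives part 2. Under the assumption of part 3, $f(0)=\max f$, so part 2 applies to every non-empty $L_c$.

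*The regular case.* Here $f$ is smooth, positive, and tends to zero at infinity. Fix $x\ne0$. By Lemma 1, each critical point of $\rho\mapsto f(\rho x)$ on $(0,\infty)$ is a strict local maximum, so there is at most one. This proves (b). It also shows that the supremum defining $f^*(x)$ is attained at a unique $\rho(x)\geq 1$. By uniqueness and local boundedness, $\rho(\cdot)$ is continuous away from the origin. There the envelope theorem gives $\nabla f^*(x)=\rho(x)(\nabla f)(\rho(x)x)$.

Suppose that (a) fails on a segment with direction $v$. Since $f^*$ is non-increasing along rays, the line through the segment misses the origin. On the segment, $f^*$ attains its minimum at an interior point $z$. At $x=\rho(z)z$, we have $\partial_vf(x)=0$ and $x^\top\nabla f(x)\le0$.

If $x^\top\nabla f(x)<0$, then $x=z$ and $f^*=f$ near $z$. Lemma 1 then contradicts minimality.

If $x^\top\nabla f(x)=0$, then Lemma 1 applies to every direction in the plane spanned by $x$ and $v$. Thus $x$ is a strict local maximum of $f$ in that plane. For $z'\neq z$ on the segment and close to $z$, we obtain $f^*(z')=f(\rho(z')z')<f^*(z)$, which is again a contradiction.

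*Approximation.* Suppose next that $g$ and $\sigma\mapsto\psi(e^\sigma)$ are continuous with compact support. Convolve each with a centred normal density of covariance $I/n$, and multiply by $e^{-|\cdot|^2/n}$. The negative logarithms of the results have Hessians between $(2/n)I$ and $(n+2/n)I$, so the new pair is regular. Both functions converge uniformly and in $L^1$. Therefore $f_n\to f$ and $f_n^*\to f^*$ uniformly, and (a) and (b) persist.

Finally, any log-concave $g$ is the increasing limit of the continuous, compactly supported log-concave functions
$$g(y)\min\{1,\,n\operatorname{dist}(y,\mathbb R^p\setminus O_n)\},\qquad O_n=\{y: g(y)>0,\ |y|<n\}.$$
The same holds for $\sigma\mapsto\psi(e^\sigma)$. Then $f_n\uparrow f$ and $f_n^*\uparrow f^*$, so (a) and (b) hold in general. ∎

### 3.4 Special Cases

Part 3 of Theorem 1 gives a general way to build components with convex contours.

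**Corollary 1.** *Let $Y$ be log-concave with a mode $y_0$ in the interior of its support, and let $\log S$ have a log-concave density. Then $\mu+S(Y-y_0)$ has convex contours and a mode at $\mu$.*

Applying the same part to $\psi 1_{(1/n,n)}$ and letting $n\to\infty$ covers weights that are singular at zero.

**Corollary 2.** *If $g$ is log-concave with $g(0)=\max g$ and $\psi$ is geometrically concave, then*
$$x\mapsto\int_0^\infty\{g(0)-g(tx)\}\,\psi(t)\,\frac{dt}t$$
*has convex lower level sets.*

For $\psi(t)=t^r$ with $r>0$, the function $f$ is homogeneous of degree $-r$. Theorem 1 then says that $f^{-1/r}$ is convex, which is Ball's theorem. In the same way, Corollary 2 with $-1<r<0$ gives the theorem of Langharst (2026).

## 4 Characterizations

### 4.1 The Centre

The mode in Corollary 1 cannot be replaced by another point.

**Theorem 2.** *Let $p\ge2$, and let $Y$ have a Lipschitz log-concave density $g$ with $g(0)>0$. The following are equivalent.*

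1. *$g(0)=\max g$.*
2. *$SY$ has convex contours whenever $\log S$ has a log-concave density.*
3. *$\sqrt WY$ has convex contours for every $W\sim\mathrm{GIG}(\omega,\omega,\lambda)$.*

*Proof.* By Theorem 1, only the implication from 3 to 1 remains. Assume 3 and let $\beta=2\lambda-p\in(0,1)$. Use the unnormalized weight (3) and let $\omega\downarrow0$. By dominated convergence, $f(x)-f(0)$ tends to
$$u(x)=\int_0^\infty\{g(tx)-g(0)\}\,t^{-\beta-1}dt .$$
Thus $u$ is quasi-concave and homogeneous of degree $\beta$.

Fix $\gamma\in(\beta,1)$. For $x,x'$ bounded away from zero, the Lipschitz bound and exponential decay give
$$|g(tx)-g(tx')|\le c_1(t|x-x'|)^\gamma e^{-c_2t}.$$
Hence $u$ is locally $\gamma$-Hölder away from zero.

Suppose that $g(x_0)=e^ag(0)$ with $a>0$. For $0\le t\le1$, log-concavity gives $g(tx_0)\ge e^{at}g(0)$ and $g(-tx_0)\le e^{-at}g(0)$. So $u(x_0)>0>u(-x_0)$ if $\beta$ is close enough to $1$.

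Join $x_0$ to $-x_0$ by a path that avoids the origin. It contains points $z_n\to z$ with $u(z_n)>0=u(z)$. For $0<R<T$,
$$u\{(1-R/T)x_0+Rz_n\}\ge\min\{u(x_0),\,T^\beta u(z_n)\}.$$
Letting $T\to\infty$ and then $n\to\infty$ gives $u(x_0+Rz)\ge u(x_0)>0$. However,
$$u(x_0+Rz)=R^\beta u(z+x_0/R)=O(R^{\beta-\gamma})\to0$$
as $R\to\infty$, which is a contradiction. ∎

### 4.2 The Mixing Distribution

The next result is a counterpart, for scale mixing, of the characterization of strong unimodality by Ibragimov (1956). Its sufficiency part is essentially the limit $r\downarrow0$ of Ball's theorem.

**Theorem 3.** *Let $p\ge2$, and let $f_S$ be positive and continuously differentiable on $(0,\infty)$. Then $SY$ has convex contours for every log-concave $Y$ in $\mathbb R^p$ if and only if $\psi(t)=t^{p-1}f_S(1/t)$ is log-concave. For $S^2\sim\mathrm{GIG}(\omega,\omega,\lambda)$, the condition is*
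$$\lambda\le p/2+\sqrt3\,\omega .$$

*Proof.* If $\psi$ is log-concave, apply Theorem 1 on $\mathbb R^{p+1}$ to the function $g(y)\psi(s)$ with constant weight. The resulting function, $\int g(tx)\psi(ts)\,dt/t$, is constant along open rays and equals $f(x)$ at $s=1$. Thus each $L_c$ is a section of a convex star hull.

For the converse, truncation to balls and monotone convergence show that (2) is quasi-concave for every log-concave $g$, integrable or not. Fix $a\in\mathbb R$ and $0<x_1<x_2$. Put
$$n(s)=e^{-a/s}\psi(1/s)/s,\qquad x=(x_1,x_2,0,\dots,0),\qquad v=\left(\frac1{n(x_1)},\frac1{n(x_2)},0,\dots,0\right).$$
For all but one value of $a$, these vectors are linearly independent. Choose a linear form $\ell$ with $\ell(x)=a$ and $\ell(v)=0$, and take $g(y)=e^{-\ell(y)}1\{y_1<1<y_2\}$. For small $\theta$,
$$f(x+\theta v)=\int_{x_1+\theta v_1}^{x_2+\theta v_2}n(s)\,ds .$$
The first derivative vanishes at $\theta=0$, so the second is non-positive. That is, $(1/n)'(x_1)\le(1/n)'(x_2)$. By continuity, this also holds for the exceptional $a$.

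Hence $1/n$ is convex, and so is $t/n(1/t)=e^{at}/\psi(t)$, for every $a$. Given two points, choose $a$ so that $e^{at}/\psi(t)$ takes the same value at both. Convexity then gives the log-concavity inequality for $\psi$ between them.

For (3), we have $t^2(\log\psi)''=2\lambda-p-\omega(t^2+3t^{-2})$, whose maximum is $2\lambda-p-2\sqrt3\,\omega$. ∎

## 5 Convexity of the HTH Distribution

### 5.1 Any Number of Hidden Variables

**Corollary 3.** *Consider the HTH distribution with $p\ge2$.*

1. *For all parameter values, every upper level set that contains $\mu$ is convex.*
2. *All contours are convex if $\lambda\le p/2+\sqrt3\,\omega$ or $\lambda\ge(p+q+1)/2$. In particular, they are convex for every $\lambda$ if $\omega\ge(q+1)/(2\sqrt3)$.*
3. *For every $\Sigma$ and every $\Lambda$ of rank $q$, some pair $(\lambda,\omega)$ gives a non-convex contour.*

*Proof.* Parts 1 and 2 follow from Theorems 1 and 3 and Section 2.2. For part 3, note that $\nabla g(0)=g(0)\Sigma^{-1}\Lambda\,\mathrm E(U\mid Y=0)\ne0$, and apply Theorem 2. ∎

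**Proposition 1.** *If $p\ge q\ge2$ and $p/2<\lambda<(p+q)/2$, then some HTH density with this index has a non-convex contour.*

*Proof.* Suppose not. Take every column of $\Lambda$ equal to $(1,0,\dots,0)^\top$, and take $\Sigma=\operatorname{diag}(\sigma^2,1,\dots,1)$. Evaluate (2) at $\omega^{-1/2}(ax_1,x_2,0,\dots,0)$, with $a,x_1,x_2>0$, and substitute $t\mapsto\sqrt\omega\,t$. Letting $\sigma,\omega\downarrow0$ shows that
$$\int_0^\infty g_0(atx_1)\,t^{p-2\lambda}e^{-t^2x_2^2/2-1/(2t^2)}\,\frac{dt}t$$
is quasi-concave in $(x_1,x_2)$. Here $g_0$ is the density of $U_1+\dots+U_q$.

The ratio $g_0(s)/s^{q-1}$ is bounded and has a positive limit at zero. Divide by $a^{q-1}$ and let $a\downarrow0$. By (4), $x_1^{q-1}h_\nu(x_2)$ is quasi-concave, where
$$\nu=\lambda-(p+q-1)/2\in(-(q-1)/2,\ 1/2).$$
Therefore $h_\nu^{-1/(q-1)}$ is convex. By Section 2.3, its derivative tends to $+\infty$ at zero, which is impossible. ∎

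### 5.2 One Hidden Variable

Let $q=1$ and write $\tau=\lambda-(p+1)/2$ and $\varepsilon=1-2\tau$. For $\tau<1/2$ and $0\le\varphi<\pi/2$, put $s=\sin\varphi$, $c=\cos\varphi$, and
$$P(\varphi)=\int_{-\pi/2}^{\varphi}\cos^{\varepsilon-1}\vartheta\,d\vartheta,\qquad M(\varphi)=\frac{sc^\varepsilon}{P(\varphi)} .$$
Differentiation in $\varphi$ verifies that
$$j(\varphi):=2\tau P(\varphi)-sc^\varepsilon=2\tau P(0)-\int_0^{\tan\varphi}(\varepsilon-u^2)(1+u^2)^{\tau-2}du.\tag{7}$$
The minimum of $j$ is at $\tan\varphi=\sqrt\varepsilon$, and equals
$$J(\tau)=2\tau\int_{-\infty}^{\sqrt{1-2\tau}}(1+u^2)^{\tau-1}du-\sqrt{1-2\tau}\,(2-2\tau)^{\tau-1}.$$

On $[0,1/2)$, the term $2\tau P(0)$ increases with $\tau$, while the integrand in (7) decreases with $\tau$ wherever it is positive. Thus $J$ is strictly increasing. We have $J(0.1)=-0.0103\ldots$ and $J(0.105)=0.0176\ldots$. Let $\tau^*=0.1018\ldots$ be the unique root.

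**Theorem 4.** *Let $p\ge2$ and $q=1$. Every HTH density with index $\lambda$ has convex contours if and only if*
$$\lambda\le\frac p2\qquad\text{or}\qquad\lambda\ge\frac{p+1}2+\tau^* .$$

*Proof.* By Corollary 3, we may assume that $-1/2<\tau<1/2$.

*Reduction to the plane.* After a linear map, $Y$ has density $2\phi_p(y)\Phi(\alpha y_1)$, where $\phi_p$ and $\Phi$ are the standard normal density and distribution function. Every $\alpha\ge0$ occurs. By (4),
$$f(x/\sqrt\omega)\propto F\big(\alpha x_1,\sqrt{\omega^2+|x|^2}\big),\qquad F(y,r)=\int_{-\infty}^yh_\tau\big(\sqrt{u^2+r^2}\big)\,du .$$
The function $F$ decreases in $r$. So $f$ is quasi-concave whenever $F$ is quasi-concave on $\mathbb R\times(0,\infty)$. Conversely, take $x=(y/\alpha,r,0,\dots,0)$ and let $\alpha\to\infty$ and $\omega\downarrow0$. This shows that $F$ is quasi-concave if every such $f$ is.

*Curvature.* Write
$$R=\sqrt{y^2+r^2},\quad h=h_\tau(R),\quad k=h_{\tau-1}(R),\quad w=\frac{Rk}h=\frac{K_{1-\tau}(R)}{K_\tau(R)},$$
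and let $I=\int_{-\infty}^yh_{\tau-1}(\sqrt{u^2+r^2})\,du$. Then $F_y=h$ and $F_r=-rI$. Each level curve is a graph $y=y(r)$ over an interval, with slope $\zeta=rI/h$ and second derivative $D/h$, where
$$D=-(F_{rr}+2\zeta F_{ry}+\zeta^2F_{yy}).\tag{8}$$
Thus $F$ is quasi-concave exactly when $D\ge0$ everywhere.

By (5) and one integration by parts, $-F_{rr}=2\tau I-F-yk$. Hence
$$D=2\tau I-F-yk+k(2r\zeta+y\zeta^2).$$
For $y>0$, set $(y,r)=(Rs,Rc)$, $a=yk/I$ and $b=F/I$. Then $\zeta=Rwsc/a$, and
$$\frac DI=2\tau-b-a(1-\zeta^2-2\zeta\cot\varphi)=2\tau-a-b+2Rwc^2+\frac{(Rwsc)^2}a.\tag{9}$$

*Necessity.* Fix $\varphi\in(0,\pi/2)$ and let $R\downarrow0$. Since $k=R^{-1-\varepsilon}h_{1-\tau}(R)$, dominated convergence gives $r^\varepsilon I\to h_{1-\tau}(0)P(\varphi)$. Also, $F$ is bounded. Hence
$$a\to M(\varphi),\qquad b\to0,\qquad Rw\to\max(0,-2\tau).$$
If $0\le\tau<\tau^*$, then $D/I\to j(\varphi)/P(\varphi)$, which is negative at $\tan\varphi=\sqrt\varepsilon$. If $-1/2<\tau<0$, the limit is
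$$2\tau-M(\varphi)-4\tau c^2+4\tau^2sc^{2-\varepsilon}P(\varphi).$$
This tends to $2\tau<0$ as $\varphi\uparrow\pi/2$. In both cases, $F$ is not quasi-concave.

*Sufficiency.* Let $\tau^*\le\tau<1/2$. By (4), $F$ has the form (2) with $g(y,r)=\Phi(y)e^{-r^2/2}$ and $\psi(t)\propto t^{-1-2\tau}e^{-1/(2t^2)}$. On the quadrant $y<0<r$, it decreases along rays. By part 1 of Theorem 1, it is quasi-concave there, so $D\ge0$ for $y\le0$.

For $y>0$, put $\theta=\arctan\zeta$ and $\delta=\varphi-\theta$. Differentiate (8), using $\zeta_y=k(r+y\zeta)/h$ and (5), to obtain
$$\begin{aligned}D_y&=k(1+\zeta^2)+(2k^2/h-h_{\tau-2})(r+y\zeta)^2\\&=k(c+s\zeta)^2\{\tan^2\delta+R(2w-1/w)-\varepsilon\}.\end{aligned}$$
Since $w\ge1$, this is positive for large $y$. If $D$ were negative anywhere, then $D(\cdot,r)$ would have a negative minimum at some $y>0$, where
$$\tan^2\delta+R(2w-1/w)=\varepsilon.\tag{10}$$
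The appendix proves that $D\ge0$ at every point with $y>0$ that satisfies (10). ∎

## 6 Illustrations

Murray et al. (2017) plot HTH contours with $p=2$, $q\in\{1,2\}$ and $\omega=2$, and find them all convex. Corollary 3 shows that these settings give convex contours for every $\lambda$, $\Sigma$ and $\Lambda$. For $p=2$ and $q=1$, non-convex examples exist exactly when $1<\lambda<1.6018\ldots$. They require $\omega<0.35$, and the failure is confined to upper level sets that exclude $\mu$.

Table 1 lists common mixing distributions. Every weight shown is geometrically concave, so centring $Y$ at an interior mode always gives convex contours. In particular, $\mu+\sqrt W(Y-y_0)$ is a variant of the HTH distribution that has the same number of parameters and convex contours for all their values.

**Table 1.** Weights for $S=\sqrt W$, with $p\ge 2$.

| Law of $W$ | $\psi(t)$, up to scaling | Convex for every log-concave $Y$, without centring |
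|---|---|---|
| GIG | (3) | iff $\lambda\le p/2+\sqrt3\,\omega$ |
| Gamma, shape $\lambda$ | $t^{p-2\lambda}e^{-1/t^2}$ | iff $\lambda\le p/2$ |
| Inverse gamma, shape $\nu/2$ | $t^{p+\nu}e^{-t^2}$ | for all $\nu$ |
| Log-normal, $\operatorname{var}(\log W)=\sigma^2$ | $t^pe^{-2(\log t)^2/\sigma^2}$ | for no $\sigma$ |

## 7 Conclusion

Scale mixing of a log-concave density about an interior mode was shown to preserve convex contours whenever $\log S$ is log-concave. Under the regularity stated in Theorems 2 and 3, the admissible centres and mixing distributions were characterized. For the HTH distribution with $p\ge2$, the indices that guarantee convexity were determined exactly when $q=1$. When $q\ge2$, they were determined except for $(p+q)/2\le\lambda<(p+q+1)/2$, and that interval remains open.

## Appendix: Curvature at the Points Satisfying (10)

Put $m=2\tau^*\in(0.2,0.21)$. Throughout, $0<\varepsilon\le1-m$ and $y>0$. Write $R_u=\sqrt{u^2+r^2}$, and let $F_0$ and $I_0$ be the values of $F$ and $I$ at $(0,r)$.

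### A.1 Two Lemmas

**Lemma 2.** *For $0<\sigma\le1/2$ and $R>0$,*
$$(1+1/R)^\sigma\le \frac{K_{1/2+\sigma}(R)}{K_{1/2-\sigma}(R)}\le\{1+1/(2R)\}^{2\sigma}.$$

*Proof.* We use the usual Riccati comparison (cf. Segura, 2011). Let $l_1,l,l_2$ be the logarithms of the three expressions. All vanish at infinity, and (5) gives $l'=2\sinh l-2\sigma/R$. Now
$$2\sinh l_1\le2\sigma\sinh(l_1/\sigma)=\frac\sigma R+\frac\sigma{R+1},\qquad 2\sinh l_2\ge2l_2\ge\frac{4\sigma}{2R+1}.$$
Hence $l_1'\ge2\sinh l_1-2\sigma/R$ and $l_2'\le2\sinh l_2-2\sigma/R$. If $l_1-l$ or $l-l_2$ were positive somewhere, it would increase thereafter and could not vanish at infinity. ∎

**Lemma 3.** *We have $I\ge I_0P(\varphi)/P(0)$ and*
$$yk\le M(\varphi)\{I+F(-y,r)/\varepsilon\}.$$
*Moreover, $P(0)\ge1/\varepsilon$ and $M(\varphi)\le\min(\varepsilon,m)$.*

*Proof.* Write $H=h_{1-\tau}$, so that $k=R^{-1-\varepsilon}H(R)$ and $-H'=R^\varepsilon h_\tau$. The first claim is an equality if $H$ is replaced by a constant. Since $H$ decreases, the share of $\int_0^\infty R_u^{-1-\varepsilon}H(R_u)\,du$ carried by $[0,y]$ can only be larger, and the claim follows.

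Next, $yk=M(\varphi)H(R)r^{-\varepsilon}P(\varphi)$, and
$$\begin{aligned}H(R)r^{-\varepsilon}P(\varphi)-I&\le\int_y^\infty\{H(R)-H(R_u)\}R_u^{-1-\varepsilon}du\\&=\int_y^\infty vR_v^{\varepsilon-1}h_\tau(R_v)\int_v^\infty R_u^{-1-\varepsilon}du\,dv\le\frac{F(-y,r)}\varepsilon .\end{aligned}$$
The last step bounds the inner integral by $(R_v/v)\int_v^\infty uR_u^{-2-\varepsilon}du=R_v^{1-\varepsilon}/(\varepsilon v)$.

Inserting a factor $|\sin\vartheta|$ in the integrand gives $P(0)\ge1/\varepsilon$, and so $M\le\varepsilon$.

Finally, let $N(\varepsilon)=\min_\varphi\{mP(\varphi)-sc^\varepsilon\}$. The minimizer has $s^2=(1-m)/(1+\varepsilon)$, so $N(1-m)=J(\tau^*)=0$. At the minimizer,
$$N'(\varepsilon)=m\int_{-\pi/2}^\varphi\cos^{\varepsilon-1}\vartheta\,\log\cos\vartheta\,d\vartheta-sc^\varepsilon\log c\le-\frac m{\varepsilon^2}+\frac s{e\varepsilon}<0,$$
because $\varepsilon s<0.54<em$. Thus $N\ge0$, which means that $M\le m$. ∎

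### A.2 Consequences of (10)

Assume (10) from now on. By Lemma 2, $w\ge(1+1/R)^{\varepsilon/2}$. With $l=\log(1+1/R)$, this gives
$$R(2w-1/w)\ge\Psi(R):=R^{1-\varepsilon/2}(1+R)^{\varepsilon/2}+e^{-l/2}\frac{\sinh(\varepsilon l/2)}{\sinh(l/2)} .$$
Both terms increase with $R$. The quantities $\Psi(1/4)-\varepsilon$ and $\Psi(1/10)-\varepsilon+1/3$ decrease in $\varepsilon\in(0,0.8]$, and both exceed $0.016$ at $\varepsilon=0.8$. Therefore
$$R<1/4,\qquad\text{and}\qquad R<1/10\ \text{ if }\tan^2\delta\ge1/3.\tag{11}$$

Let $E(r)=r^\varepsilon(r+1/2)^{1-\varepsilon}$, which is increasing and concave. By (4) and Lemma 2,
$$F_0/I_0=h_{\tau+1/2}(r)/h_{\tau-1/2}(r)\le E(r).$$
For $0\le u\le y$, Lemma 2 and (11) give
$$\frac{h_\tau(R_u)}{h_{\tau-1}(R_u)}\le R_u(1+1/R_u)^{-\varepsilon/2}\le E(R_u/2)\le E(R/2).$$
Together with Lemma 3, these bounds yield
$$b\le E\{\max(r,R/2)\},\qquad a\le m(1+b/\varepsilon).\tag{12}$$

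### A.3 The Three Cases

**Case 1: $\varepsilon\le1/2$.** Note that $F(y,r)+F(-y,r)=2F_0$. Lemma 3, with $M\le\varepsilon$, and (9) give
$$D\ge j(\varphi)I/P(\varphi)-2F_0+2Ir^2w/R .$$
We have $j\ge0$, and (7) gives $j\ge2\tau P(0)-\tfrac23\varepsilon^{3/2}$. Using Lemma 3 again,
$$\frac D{2I_0}\ge\tau-\frac{\varepsilon^{5/2}}3-E(r)+\frac{r^2w}R .$$
The weighted arithmetic–geometric mean inequality gives
$$E(r)\le4^{-\varepsilon}\{(1+3\varepsilon)r+\tau\}\le1.3r+(1-\varepsilon)\tau .$$
By (10) and (11), $R/w\le\varepsilon/(2w^2-1)\le\varepsilon/(2\cdot5^\varepsilon-1)$. Completing the square in $r$ gives
$$\frac D{2I_0}\ge\varepsilon\left\{\frac{1-\varepsilon}2-\frac{\varepsilon^{3/2}}3-\frac{0.43}{2\cdot5^\varepsilon-1}\right\}.$$
The expression in braces is concave. It equals $0.07$ at $\varepsilon=0$ and exceeds $0.008$ at $\varepsilon=1/2$. So $D>0$.

**Case 2: $\varepsilon>1/2$ and $\varphi\le\pi/3$.** Here $R\le\bar R:=\min(2r,1/4)$. By (9), (12) and Lemma 2,
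$$D/I\ge1-m-\varepsilon-\Delta(r),\qquad\Delta(r)=(1+m/\varepsilon)E(r)-2r^2(1+1/\bar R)^{\varepsilon/2}/\bar R .$$
For $r\ge1/8$, the first term of $\Delta$ has derivative at most $1.42\cdot5^{-\varepsilon}(1+4\varepsilon)<2$. The subtracted term has derivative greater than $2$. It therefore suffices to bound $\Delta$ for $r\le1/8$.

Put $z=1+1/(2r)\ge5$. Then $E(r)=z^{1-\varepsilon}/\{2(z-1)\}$, and
$$\Delta(r)=E(r)\{1+m/\varepsilon-z^{3\varepsilon/2-1}\}\le E(r)\{m/\varepsilon+(1-3\varepsilon/2)\log z\}.$$
Both $E(r)$ and $E(r)\log z$ decrease in $z$. Whatever the sign of $1-3\varepsilon/2$, it follows that
$$\Delta(r)\le T(\varepsilon):=\frac{5^{1-\varepsilon}}8\max\{0,\ m/\varepsilon+(1-3\varepsilon/2)\log5\}.$$
The function $T$ is convex, being a product of non-negative, non-increasing convex functions. Also, $T(1/2)<0.23<1/2-m$ and $T(1-m)=0$. Hence $T(\varepsilon)\le1-m-\varepsilon$, and $D\ge0$.

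**Case 3: $\varepsilon>1/2$ and $\varphi>\pi/3$.** Now $b\le E(R/2)$. By (9), $D/I=1-\varepsilon-b-a\Xi$, where
$$\Xi=1-\zeta^2-2\zeta\cot\varphi=(1+\zeta^2)\frac{\tan\delta-\zeta}{\tan\delta+\zeta}.$$
If $\Xi\le0$, then (11) gives $D/I\ge1-\varepsilon-5^{1-\varepsilon}/8$. This bound is concave in $\varepsilon$ and positive at $1/2$ and at $0.8$, so $D>0$.

If $\Xi>0$, then $\delta>\theta$, so $\delta>\pi/6$. By (11), $b\le E(1/20)=11^{1-\varepsilon}/20$. By (10), $\tan\delta<0.9$, so
$$\zeta>\tan(\pi/3-\arctan0.9)>0.325 .$$
The function $(1+\zeta^2)(0.9-\zeta)/(0.9+\zeta)$ decreases on $(0,0.9)$, which gives $\Xi<0.52$. By (12),
$$D/I\ge1-\varepsilon-0.52m-(1+0.11/\varepsilon)\,11^{1-\varepsilon}/20 .$$
The right-hand side is concave in $\varepsilon$. It exceeds $0.18$ at $\varepsilon=1/2$, and it exceeds $0.096-0.095>0$ at $\varepsilon=1-m$. So $D>0$, which completes the proof of Theorem 4. ∎
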